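# A Super-Exponential Iteration Lower Bound for Incremental Path Following in Semi-Supervised Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The incremental algorithm IL-S³VM of Gu, Yuan, Chen and Huang (KDD 2018) updates a semi-supervised support vector machine by path following, and it revises the pseudo-labels along the way. Known lower bounds for SVM path following are exponential. On convex problems they cannot be larger, because an active set never recurs. We show that IL-S³VM is not subject to this limit. For any fixed penalty parameters, we construct a family of linear-kernel training sets with $n$ samples on which adding one labeled sample forces $n^{\Omega(n)}$ iterations, however ties are broken. The algorithm has only $2^{O(n)}$ combinatorial states, so it revisits one of them super-exponentially often. It also uses more arithmetic operations than an exhaustive search for the global optimum. On the same data, the batch concave-convex procedure reaches the same solution in one outer loop. The bound survives all sufficiently small perturbations of the data. It extends to Gaussian and polynomial kernels when both penalty parameters are scaled up. We count iterations in exact arithmetic as a function of $n$. The data have very long binary expansions, so this is not a lower bound in terms of bit length.

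**KEYWORDS:** Semi-supervised support vector machine, incremental learning, path following, worst-case complexity

## 1 INTRODUCTION

Labels are often costly while unlabeled data are abundant. The Semi-Supervised Support Vector Machine (S³VM) uses both by seeking a separator that keeps all samples out of its margin. Given labeled samples $(x_1,y_1),\dots,(x_l,y_l)$, unlabeled samples $x_{l+1},\dots,x_{l+u}$, and $f(x)=\langle w,\phi(x)\rangle+b$, it solves

$$\min_{w,b}\ \tfrac12\|w\|^2+C\sum_{i=1}^{l}h_1(y_if(x_i))+C^*\sum_{i=l+1}^{l+u}h_1(|f(x_i)|),\tag{1}$$

where $h_1(a)=\max(0,1-a)$. The last sum makes (1) non-convex. We call the sign of $f$ on an unlabeled sample its *pseudo-label*.

The standard batch solver is the concave-convex procedure (CCCP) [5, 13]. Each outer loop freezes the pseudo-labels and solves a convex problem. Gu et al. [7] proposed the incremental algorithm IL-S³VM, which extends path following for convex SVMs [4] by changing a pseudo-label as soon as its sample crosses the separator. They give a finite convergence analysis. Their polynomial running time estimate rests on the empirical observation that the number of iterations is at most a small multiple of the sample size. This leaves open how far finite convergence can be improved to a worst-case bound.

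Earlier work suggests an exponential bound. Gärtner et al. [6] constructed SVM regularization paths with $\Theta(2^{n/2})$ bends. Mairal and Yu [10] showed that the Lasso path on $p$ variables has exactly $(3^p+1)/2$ segments in the worst case. Bach et al. [2] proved an exponential bound for the active-set method on non-convex quadratic programs, for all pivot rules. None of these bounds exceeds the number of active sets. Both ingredients of IL-S³VM obey a limit of this kind. A convex path does not return to an active set, and CCCP does not return to a labeling once it has improved on it. One might therefore expect their combination to stop within $2^{O(n)}$ iterations. We show that this is false.

**Contributions.**

1. For any fixed $C,C^*>0$ and the linear kernel, one insertion can force IL-S³VM to change a single pseudo-label $n^{\Omega(n)}$ times (Theorem 3). With $C=10$ and $C^*=5$, as in [7], at most $13m+10$ samples force $2m^m$ iterations. To our knowledge, this is the first super-exponential lower bound for an SVM path following algorithm.
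2. Batch CCCP solves the same instances in one outer loop, and no pseudo-label needs to change.
3. The bound holds on a neighborhood of the Gram matrix (Theorem 4), so it is not caused by degeneracy. It also holds for Gaussian and polynomial kernels with sufficiently large $C,C^*$ in any prescribed ratio (Corollary 1).

These results concern exact arithmetic. The instances use numbers whose bit length exceeds the iteration bound (Section 4.3).

**Organization.** Section 2 reviews IL-S³VM, Section 3 gives the construction, Section 4 analyzes it, and Section 5 concludes. The proofs are in the Appendix.

## 2 IL-S³VM REVISITED

We recall the KKT conditions that the algorithm maintains and then list the properties of it that we use.

### 2.1 KKT Conditions

As in [5, 7], each unlabeled sample is entered twice, with labels $+1$ and $-1$. For such a *copy* $i$, put

$$\mu_i=C^*\ \text{ if } y_if(x_i)<0,\qquad \mu_i=0\ \text{ if } y_if(x_i)>0.\tag{2}$$

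We allow either value when $f(x_i)=0$. The dual weights satisfy $w=\sum_i\alpha_i\phi(x_i)$ and $\sum_i\alpha_i=0$. Each weight has a box:

| | $y_i=+1$ | $y_i=-1$ |
|---|---|---|
| labeled sample | $[0,C]$ | $[-C,0]$ |
| copy | $[-\mu_i,\ C^*-\mu_i]$ | $[\mu_i-C^*,\ \mu_i]$ |

(Eq. (8) of [7] omits one $C^*$. We use the boxes of Remark 1 there.)

Sample $i$ satisfies the KKT conditions if $\alpha_i$ lies in its box, at the lower end when $f(x_i)>y_i$ and at the upper end when $f(x_i)<y_i$. Its *target* $\widetilde C_i$ is the upper end if $y_i=+1$ and the lower end otherwise. Hence

$$\text{if } y_if(x_i)<1,\ \text{ then sample } i \text{ satisfies the KKT conditions exactly when } \alpha_i=\widetilde C_i.\tag{3}$$

### 2.2 Runs of the Algorithm

To add a sample $(x_c,y_c)$, IL-S³VM starts from the old solution with $\alpha_c=0$. It keeps a set $\mathcal A$ of samples that may violate the KKT conditions.

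**Definition 1.** A *run* is a sequence of iterations with the following properties.

- **(R1)** $\mathcal A$ contains only copies and the added sample. All other samples satisfy the KKT conditions, and $\sum_i\alpha_i=0$.
- **(R2)** During an iteration, $(\alpha,b)$ is affine in $\eta\in[0,\eta^{max}]$, where $\eta^{max}\le1$. For $i\in\mathcal A$, the weight moves from its starting value $\alpha_i$ to $\alpha_i+\eta(\widetilde C_i-\alpha_i)$.
- **(R3)** During an iteration, $\mu$ is constant and agrees with (2). Between iterations, $\mu$ and $\mathcal A$ are updated, and weight may be redistributed among the old labeled samples without changing $(w,b)$.
- **(R4)** The run terminates only when $\mathcal A=\emptyset$.

**Remark 1.** IL-S³VM, as described in Section 3.2 of [7], has these properties. Definition 1 leaves open how $\eta^{max}$ is computed and how ties and singular linear systems are resolved. Our lower bound covers all such choices.

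## 3 NEW WORST-CASE CONSTRUCTION

We first explain the idea. We then define a switching system, realize it as a training set, and compare it with earlier constructions.

### 3.1 Principle of the Construction

When a pseudo-label changes, its weights do not jump to their new targets. By (R2), all remaining distances shrink by the same factor. In the time $t=-\ln(1-\alpha_c/C)$, they all decay like $e^{-t}$. An unlabeled sample is therefore a clock that records how long ago its pseudo-label changed. This information is not contained in the active set.

We use such clocks as the counters of $D$ nested loops, each with $m$ rounds. All levels share one pool of $m$ *items*. In round $k$, a level selects item $k$ and holds it until its parent's clock has decayed enough to squeeze it out. Holding the item recharges the level's own clock. The level then releases the pool, and the next level runs all of its rounds.

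Each item and each level costs $O(1)$ samples. So $O(m+D)$ samples produce $m^D$ innermost rounds.

### 3.2 The Switching System

Fix integers $m,D\ge1$. Items are indexed by $i=1,\dots,m$ and levels by $j=1,\dots,D$. Put $W=10^8m$, $\delta=W^{-2}$, $S_D=W^2$, $a_1=1$, and

$$R_j=S_j^3,\qquad M_j=R_j^{m+1},\qquad S_{j-1}=M_j^2,$$

$$\theta_{j,i}=R_j^{-i},\qquad \varepsilon_j=\theta_{j,m}/S_j,\qquad a_{j+1}=a_j/M_j,\qquad \kappa_j=a_jM_j^2 .$$

Note that $M_j\varepsilon_j=S_j^2$.

The vector $v$ has a variable $z_i$ for each item and variables $P_j,H_j,\sigma_j,\xi_j$ for each level. Here $P_j$ starts a selection, $H_j$ holds the selected item, and $\xi_j$ reads the parent's clock. The slack $\sigma_j$ lets outer levels use the pool while level $j$ is not running. Let $\mathcal P$ be the polyhedron given by $z_i,P_j,H_j,\sigma_j\ge0$ and

$$\sum_j a_j(P_j+100H_j)\le\sum_i z_i,\tag{4}$$

$$\sum_i\theta_{j,i}z_i\le a_j\xi_j+\sigma_j,\tag{5}$$

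$$P_j+H_j\le1,\qquad 1+P_j\le\xi_j/\varepsilon_j.\tag{6}$$

These are $m+6D+1$ inequalities in all.

Let $u=m+2D$. A *state* is a vector $s=(s_0;s_1,\dots,s_u)\in[0,1]^{u+1}$. We name its last $u$ coordinates $\chi_i$ (one per item) and $q_j,r_j$ (two per level), and we put $q_0=r_0=s_0$. Each coordinate has an affine *signal*:

$$\begin{aligned}
\psi_0&=\kappa_1\xi_1-Wa_1P_1,\\
\psi[\chi_i]&=5z_i-a_D,\\
\psi[q_j]&=a_j\left(P_j+500H_j-\tfrac12\right)-M_j\sigma_j-Wa_{j+1}P_{j+1},\\
\psi[r_j]&=a_j\left(H_j-S_j^2P_j-\tfrac12\right)+\kappa_{j+1}\xi_{j+1}.
\end{aligned}\tag{7}$$

Terms with index $D+1$ are omitted. We also write $\psi_i$ for the signal of $s_i$. Define

$$G^{lin}(v)=100\sum_ja_jP_j-\sum_i\left(6+\tfrac im\right)z_i,$$

$$Q(v)=\delta\sum_iz_i^2+\sum_j\left(\delta\sigma_j^2+\delta a_j(P_j^2+H_j^2)+\kappa_j\xi_j^2\right),$$

$$G(v,s)=G^{lin}(v)-\tfrac12Q(v)+\sum_{i=0}^us_i\psi_i(v),\qquad v(s)=\arg\max_{v\in\mathcal P}G(v,s).\tag{8}$$

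Since $Q$ is positive definite, $v(s)$ is unique, continuous and piecewise affine. Variables and signals "at $s$" are evaluated at $v(s)$.

**Definition 2.** A vector $T\in[0,1]^{u+1}$ is *admissible* at $s$ if $T_0=0$ and, for $i\ge1$, $T_i=1$ when $\psi_i>0$ and $T_i=0$ when $\psi_i<0$. A *trajectory* is a Lipschitz curve $s(t)$, $t\ge0$, with $s(0)=(1;0,\dots,0)$, such that for almost every $t$ we have $\dot s=T-s$ for some $T$ admissible at $s(t)$.

Thus $s_0=e^{-t}$. Any other coordinate *rises* ($\dot s_i=1-s_i$) while its signal is positive and *decays* ($\dot s_i=-s_i$) while it is negative. At all times $-s_i\le\dot s_i\le1$.

### 3.3 The Training Set

Fix $C,C^*>0$ and use the linear kernel. Put $N=\lceil uC^*/C\rceil+3$, choose $\Gamma>0$ with $\Gamma^{-2}\le C/2$, and let $\tau>0$ be small. Write $Q(v)=\sum_k\Lambda_kv_k^2$ and parametrize the weight vector by

$$w=\left(\rho/\Gamma,\ \big(\sqrt{\tau\Lambda_k}\,v_k\big)_k\right).$$

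For an affine function $g(v)$, let $x[g]$ be the point with $\langle w,x[g]\rangle=g(v)+(\rho-1)g(0)$ for all $w$. Then $f(x[g])=g(v)$ whenever $(\rho,b)=(1,0)$. The old training set consists of:

- the unlabeled samples $\hat x_i=x[\tau\psi_i/(2C^*)]$ for $i=1,\dots,u$;
- the labeled sample $(x[1+g],+1)$ for each inequality $g(v)\ge0$ defining $\mathcal P$;
- $N$ repetitions each of the labeled samples $(x[1],+1)$ and $(x[-1],-1)$;
- the labeled sample $(x_*,+1)$, where $x_*=x\big[\frac\tau C\big(G^{lin}+\psi_0+\frac12\sum_{i\ge1}\psi_i\big)-N\big]$.

The added sample is $(x_c,+1)$ with $x_c=x[-\tau\psi_0/C]$.

Let $\alpha_i^+$ and $\alpha_i^-$ be the weights of the two copies of $\hat x_i$. We associate with $\alpha$ the state

$$s_0=1-\frac{\alpha_c}{C},\qquad s_i=\frac12+\frac{\alpha_i^++\alpha_i^-}{2C^*}.\tag{9}$$

By (R1), the current $(w,b)$ minimizes the convex function

$$F_s(w,b)=\tfrac12\|w\|^2+C\sum_{\text{old labeled}}h_1(y_kf(x_k))-C^*\sum_{i=1}^u(2s_i-1)f(\hat x_i)-C(1-s_0)f(x_c).$$

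**Lemma 1.** *If $\tau$ is small enough, then for every $s\in[0,1]^{u+1}$ the unique minimizer of $F_s$ is $(\rho,v,b)=(1,v(s),0)$. At this point $|f(\hat x_i)|<1$ for all $i$, and $f(x_c)<1$.*

We fix such a $\tau$. The algorithm then follows the switching system.

**Theorem 1.** *Consider a terminating run that starts at the state $(1;0,\dots,0)$ with all copies at their targets. Its states (9), parametrized by $t=-\ln s_0$, form a trajectory. Along it, $f(\hat x_i)$ has the sign of $\psi_i$.*

### 3.4 Differences from Existing Lower Bounds

1. In Klee–Minty type constructions [6, 9, 10], each new dimension multiplies the path length by a constant. Here each level multiplies it by $m$, because all levels reuse the same items.
2. Those constructions visit many distinct active sets, whereas ours must revisit active sets. The closest phenomenon known to us is that a steepest descent path on a terrain can cross a triangle repeatedly, which gives paths of quadratic complexity [3].
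3. We use widely separated scales to bound iterations in terms of the number of constraints. Allamigeon et al. [1] did this for log-barrier interior point methods.
4. The flow in Definition 2 is a non-smooth analogue of the continuous-time DC algorithm, whose convergence Niu [12] studied for smooth decompositions. Our question is how often the flow switches.

## 4 ANALYSIS AND DISCUSSION

We count the pseudo-label changes, show that the count is stable, and discuss the running time.

### 4.1 Number of Pseudo-Label Changes

Define the *price* of item $i$ and the *brake* on level $j$ by

$$p_i=6+\tfrac im-5\chi_i\in(1,7],\qquad B_j=S_j^2r_j+Wq_{j-1}.$$

Level $j$ is *idle* if $P_j=H_j=0$. It is *at rest* if $q_j,r_j\le1/M_j$. It *shields* if $Wq_j\ge100$ or $r_j\le1/S_j$. A level at rest shields.

**Lemma 2.** *The following hold at every state.*

*(a) $r_{j-1}\le\xi_j\le r_{j-1}+2\varepsilon_j$, and $0<\kappa_{j+1}\xi_{j+1}\le a_j/10$ for $j<D$.*

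*(b) If $q_j\le0.19$, then $H_j=0$. If $B_j\ge100$ or $r_{j-1}\le\varepsilon_j/2$, then $P_j=0$.*

*(c) If level $j$ is idle, then $\psi[q_j],\psi[r_j]<0$. If all levels are idle, then $\psi_i<0$ for all $i\ge1$.*

*(d) If level $j$ shields and all levels $>j$ are at rest, then all levels $>j$ are idle.*

**Definition 3.** A state is *$(j,k)$-clean* if all levels $<j$ are idle, level $j$ shields, all levels $>j$ are at rest, and $\chi_i\le1/(20m)$ for all $i>k$.

By Lemma 2(d), only level $j$ can be non-idle in such a state. When $j$ and $k$ are fixed, we drop the subscript $j$ and put $X=r_{j-1}/\theta_k$. The next two lemmas describe the two halves of a round.

**Lemma 3 (selection).** *Let the state be $(j,k)$-clean with $X\ge200$. If $k\ge2$, assume also $X\le R/4$ and $q\ge1/(2R)$. Then $\psi[\chi_i]<0$ for all $i>k$, and:*

*(a) if $B\le91$ or $500q-100p_k\ge\frac12$, then $\psi[q],\psi[\chi_k]>0$;*

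*(b) if $B\le91$ and $H>0$, then $500q-100p_k\ge\frac12$;*

*(c) if $q,\chi_k\ge0.9$, then $\psi[r]>0$.*

**Lemma 4 (squeezing).** *Let the state be $(j,k)$-clean with $B\ge100$. Then $\psi[\chi_i]<0$ for all $i>k$. If also $X\le1/20$, then $\psi[q],\psi[r]<0$.*

From these lemmas we obtain that each level runs all of its rounds and then returns to rest.

**Theorem 2.** *Fix a trajectory, an index $1\le j\le D+1$, and an interval $I=[t_0,t_0+\ln S_{j-1}]$. Assume that:*

*(i) all levels $<j$ are idle throughout $I$;*

*(ii) at time $t_0$, all levels $\ge j$ are at rest, all $\chi_i\le1/(20m)$, $Wq_{j-1}=100$, and $r_{j-1}\ge1/(50W)$.*

*Then at the end of $I$, all levels $\ge j$ are at rest and all $\chi_i\le1/(20m)$. If $j\le D$, then $I$ contains $2m^{D-j+1}$ successive times at which $\psi[q_D]$ is alternately positive and negative, starting with positive.*

We say that a pseudo-label *changes $K$ times* if its decision value takes $K+1$ successive nonzero values of alternating sign. By (R3), this requires at least $K$ iterations of positive length. Theorems 1 and 2 give the main result.

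**Theorem 3.** *Let $C,C^*>0$ and $m,D\ge1$. The linear-kernel training set of Section 3.3 has $u=m+2D$ unlabeled samples and $l=m+6D+8+2\lceil uC^*/C\rceil$ labeled samples. With its added sample, it has the following properties.*

*(1) On both the old and the enlarged training set, batch CCCP initialized with the supervised SVM stops after one outer loop. It returns a local minimum of Eq. (1) with all pseudo-labels negative.*

*(2) Every terminating run from the first of these solutions changes the pseudo-label of one sample at least $2m^D$ times. In particular, IL-S³VM cannot stop in fewer than $2m^D$ iterations.*

*(3) Every such run ends at the second of these solutions.*

The theorem is not vacuous, and this can be shown without the convergence analysis of [7].

**Proposition 1.** *On this training set, a terminating run from the first solution exists.*

### 4.2 Stability and Other Kernels

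The training set has repeated samples and exact zeros, but the bound does not depend on them.

**Theorem 4.** *Fix $C,C^*,m,D$. Statements (1) and (2) of Theorem 3 hold for every training set with the same labels whose Gram matrix, including the added sample, is sufficiently close to that of Section 3.3.*

We combine this with the familiar fact that a very wide Gaussian kernel behaves like the linear kernel [8].

**Corollary 1.** *Fix a Gaussian kernel $\exp(-\gamma\|x-x'\|^2)$ with $\gamma>0$, or a polynomial kernel $(x\cdot x'+1)^d$ with $d\ge1$. Fix $C,C^*,m,D$. For every sufficiently large $K$, statements (1) and (2) of Theorem 3 hold for this kernel, with parameters $(KC,KC^*)$, on a rescaled version of the training set.*

### 4.3 Time Complexity

Let $n=l+u+1$ and take $D=m$. For fixed $C,C^*$ we have $n=\Theta(m)$, and $n\le13m+10$ when $C^*=C/2$.

A *combinatorial state* of IL-S³VM consists of $\mu$ and the partition of the samples into $\mathcal A$ and the three KKT classes $\mathcal M,\mathcal E,\mathcal O$ of [7]. There are at most $2n$ samples and copies, each with at most eight possibilities. So there are at most $64^n$ combinatorial states.

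**Corollary 2.** *For fixed $C,C^*$, every terminating run on this family takes $n^{\Omega(n)}$ iterations of positive length. Moreover, $n^{\Omega(n)}$ of them share one combinatorial state.*

**Remark 2.** These repetitions are not cycling, because $\alpha_c$ increases strictly. For comparison, the global minimum of Eq. (1) can be found with $2^{O(n)}$ arithmetic operations. One enumerates the position of each $f(x_i)$ relative to $-1,0,1$ and solves one linear system for each choice.

**Remark 3.** For rational $C,C^*$ the data can be chosen rational, but they involve numbers as large as $S_0=W^{2(6m+6)^D}$. Their bit length therefore exceeds $2m^D$. Theorem 3 rules out every iteration bound $2^{o(n\log n)}$ in terms of the sample size, which is the measure used in [7]. It says nothing about fixed-precision data, and it does not conflict with the experiments in [7].

## 5 CONCLUSION

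The finite convergence of IL-S³VM cannot be improved to a polynomial bound in the number of samples, or even to a single-exponential one. The cause is the simultaneous update of weights and pseudo-labels. It leaves weights part of the way to their targets, and those weights can store the counters of nested loops.

Two questions remain open. We do not know whether the number of iterations is bounded by any function of $n$ alone. We also do not know whether super-exponential runs occur on data of polynomial bit length.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. 2018. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry* 2, 1, 140–178.

[2] E. Bach, Y. Disser, S. Huiberts, and N. Mosis. 2025. An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

[3] M. de Berg, P. Bose, K. Dobrindt, M. van Kreveld, M. Overmars, M. de Groot, T. Roos, J. Snoeyink, and S. Yu. 1996. The complexity of rivers in triangulated terrains. In *Canadian Conference on Computational Geometry*.

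[4] G. Cauwenberghs and T. Poggio. 2001. Incremental and decremental support vector machine learning. In *Advances in Neural Information Processing Systems 13*.

[5] R. Collobert, F. Sinz, J. Weston, and L. Bottou. 2006. Large scale transductive SVMs. *Journal of Machine Learning Research* 7, 1687–1712.

[6] B. Gärtner, M. Jaggi, and C. Maria. 2012. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 1, 168–195.

[7] B. Gu, X.-T. Yuan, S. Chen, and H. Huang. 2018. New incremental learning algorithm for semi-supervised support vector machine. In *KDD '18*. doi:10.1145/3219819.3220092.

[8] S. S. Keerthi and C.-J. Lin. 2003. Asymptotic behaviors of support vector machines with Gaussian kernel. *Neural Computation* 15, 7, 1667–1689.

[9] V. Klee and G. J. Minty. 1972. How good is the simplex algorithm? In *Inequalities III*. Academic Press, 159–175.

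[10] J. Mairal and B. Yu. 2012. Complexity analysis of the Lasso regularization path. In *ICML*. arXiv:1205.0079.

[11] O. L. Mangasarian. 1988. A simple characterization of solution sets of convex programs. *Operations Research Letters* 7, 1, 21–26.

[12] Y.-S. Niu. 2026. Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926.

[13] A. L. Yuille and A. Rangarajan. 2003. The concave-convex procedure. *Neural Computation* 15, 4, 915–936.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

The maximizer $v(s)$ and the gradient of $G$ there are bounded on the cube and do not depend on $\tau$. The KKT multipliers of (8) can be supported on linearly independent constraints, so they can also be chosen uniformly bounded. Take $\tau$ so small that $\tau$ times each multiplier is at most $C$, and that $|f(\hat x_i)|<1$, $f(x_c)<1$ and $f(x_*)<1$ at $(1,v(s),0)$ for all $s$.

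Let $\widetilde F_s$ be $F_s$ with the loss of $x_*$ replaced by its linear branch $C(1-f(x_*))$. Then $\widetilde F_s\le F_s$, with equality at the candidate point. So it suffices to prove the claim for $\widetilde F_s$.

The linear branch contains the term $CN\rho$. Together with the $2N$ repeated samples, it gives

$$CN\big(h_1(\rho+b)+h_1(\rho-b)+\rho\big)=CN\big(1+\max(|\rho-1|,|b|)\big).\tag{10}$$

The rest of $\widetilde F_s$ is convex. On $(\rho,b)=(1,0)$ it equals

$$\text{const}-\tau G(v,s)+C\sum_g\max(0,-g(v)),$$

where $g$ ranges over the inequalities of $\mathcal P$. The scaled multipliers therefore give this rest a subgradient at the candidate whose $v$-part is zero. In absolute value, its $b$-part is at most $uC^*+2C+O(\tau)$ and its $\rho$-part is at most $\Gamma^{-2}+O(\tau)$.

For small $\tau$, these two bounds sum to less than $CN$. By (10), the candidate is a minimizer, and every minimizer has $(\rho,b)=(1,0)$. Strong convexity in $w$ gives uniqueness. ∎

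### A.2 Proof of Theorem 1

Targets of positive copies lie in $\{0,C^*\}$, and targets of negative copies lie in $\{-C^*,0\}$. We show by induction over the iterations that $\alpha_i^+\in[0,C^*]$, $\alpha_i^-\in[-C^*,0]$ and $\alpha_c\in[0,C]$, so that $s$ lies in the cube.

Suppose this holds at the start of an iteration. By Lemma 1, all copies and the added sample have $yf<1$. By (3), those outside $\mathcal A$ are at their targets for small $\eta$. Since $\alpha$ is affine in $\eta$, they stay there throughout the iteration. Hence *all* these weights change by $\eta(\widetilde C_i-\alpha_i)$, which preserves the ranges.

The targets of the two copies of $\hat x_i$ sum to $C^*$ if $f(\hat x_i)>0$ and to $-C^*$ if $f(\hat x_i)<0$. By Lemma 1, $f(\hat x_i)=\tau\psi_i/(2C^*)$. So the iteration moves $s$ to $s+\eta(T-s)$, with $T$ admissible throughout. Both $s_0$ and $s-T$ are multiplied by $1-\eta$, so $\dot s=T-s$ in the time $t=-\ln s_0$.

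By (3) and (R4), termination requires $\alpha_c=C$. The run therefore covers all $t\ge0$. ∎

### A.3 Proofs of Lemmas 2–4

Let $\lambda$, $\pi_j$, $a_j\nu_j$ and $a_j\omega_j$ be nonnegative multipliers for (4), (5) and the two inequalities in (6). Each vanishes when its inequality is slack. The remaining KKT conditions of (8) are

$$\lambda\le p_i+\delta z_i+\sum_j\pi_j\theta_{j,i},\quad\text{with equality if } z_i>0,\tag{11}$$

$$\pi_j\le M_jq_j+\delta\sigma_j,\quad\text{with equality if }\sigma_j>0,\tag{12}$$

$$100+q_j-B_j\le\lambda+\delta P_j+\nu_j+\omega_j,\quad\text{with equality if }P_j>0,\tag{13}$$

$$500q_j+r_j\le100\lambda+\delta H_j+\nu_j,\quad\text{with equality if }H_j>0,\tag{14}$$

$$\xi_j=r_{j-1}+(\pi_j+\omega_j/\varepsilon_j)/M_j^2.\tag{15}$$

If $z\ne0$, then (11) gives $\lambda>1$. So (4) always holds with equality, $\sum_iz_i\le200$, and $\lambda>1$ whenever some level is not idle.

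If $\sigma_j>0$, then $\pi_j>0$, so (5) is tight and $\sigma_j\le200$. Hence in all cases

$$\pi_j\le M_jq_j+1.\tag{16}$$

**Proof of Lemma 2.** (a) The lower bound on $\xi_j$ follows from (15). If $\omega_j>0$, then $\xi_j=\varepsilon_j(1+P_j)\le2\varepsilon_j$. Otherwise (15) and (16) give $\xi_j-r_{j-1}\le2/M_j\le\varepsilon_j$. Finally, $\kappa_{j+1}=a_jS_j/M_j\le a_j/20$ and $0<\xi_{j+1}\le2$.

(b) If $H_j>0$, then (14) gives $500q_j+1>100$, so $q_j>0.19$. If $P_j>0$, then (13) gives $101-B_j\ge\lambda>1$ and $\omega_j\le101$. Thus $B_j<100$. Also, (15) gives $\xi_j-r_{j-1}\le3/M_j\le\varepsilon_j/2$, while (6) gives $\xi_j>\varepsilon_j$. Thus $r_{j-1}>\varepsilon_j/2$.

(c) The first claim follows from (7) and (a). If all levels are idle, then $z=0$, so $\psi[\chi_i]<0$ too.

(d) Let $j'>j$. Level $j'-1$ shields, and $1/S_{j'-1}=M_{j'}^{-2}\le\varepsilon_{j'}/2$. So $P_{j'}=0$ by (b). Since $q_{j'}\le1/M_{j'}$, also $H_{j'}=0$. ∎

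**Clean states.** In a $(j,k)$-clean state, $\sum_iz_i=a_j(P_j+100H_j)\le100a_j$.

For $j'<j$, we have $100a_j\le100a_{j'}/M_{j'}<a_{j'}\varepsilon_{j'}$. So (5) is slack at level $j'$, and $\pi_{j'}=0$. For $j'>j$, (16) gives $\pi_{j'}\le2$, so $\sum_{j'>j}\pi_{j'}\theta_{j',i}\le4/R_D$.

Put $\zeta=10^{-4}/m\ge\delta$ and drop the subscript $j$. Condition (11) becomes

$$\lambda\le\tilde p_i+\pi\theta_i,\quad\text{with equality if } z_i>0,\quad\text{where } p_i\le\tilde p_i\le p_i+\zeta.\tag{17}$$

For $i>k$, cleanness also gives

$$p_i\ge6+\frac km+\frac3{4m}\ge p_k+\frac3{4m}.\tag{18}$$

**Proof of Lemma 3.** We first show that $\pi\theta_k\le\zeta$ and $\sigma=0$. If $\pi=0$, both follow from (12).

If $\pi>0$, then (5) is tight, so $\sum_i\theta_iz_i\ge a\xi\ge200a\theta_k$. Items $i\ge k$ contribute at most $100a\theta_k$ to this sum. Hence $k\ge2$ and $z_i>0$ for some $i<k$. By (17), $\tilde p_i+\pi\theta_i\le\tilde p_k+\pi\theta_k$, so $\pi\theta_k\le7/(R-1)\le\zeta$. Therefore $\pi<R^m/2\le Mq$, and (12) gives $\sigma=0$.

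It follows that $\lambda\le p_k+2\zeta$. By (17) and (18), $z_i=0$ and hence $\psi[\chi_i]<0$ for $i>k$. Also $\omega=0$, because $\xi\ge200\theta_k>2\varepsilon$.

If $k\ge2$, then (5) and Lemma 2(a) give

$$\theta_{k-1}\sum_{i<k}z_i\le a\xi\le a(\theta_{k-1}/4+2\varepsilon)\le a\theta_{k-1}/2.$$

So for every $k$, the equality $P+H=1$ implies $z_k\ge a/2$, and hence $\lambda\ge p_k$.

(a) Suppose $P+H<1$, so that $\nu=0$. Then (13) gives $100-B\le p_k+3\zeta<8$, and (14) gives $500q-100p_k\le201\zeta<\frac12$. Either hypothesis therefore forces $P+H=1$. Then $\psi[\chi_k]\ge5a/2-a_D>0$. Also $\psi[q]\ge a/2$, since $\sigma=0$ and the deeper levels are idle.

(b) As in (a), $P+H=1$, so $\lambda\ge p_k$. By (13), $\nu\ge9-\lambda-\delta\ge1.9$. Equality in (14) gives $500q-100p_k\ge\nu-r\ge0.9$.

(c) Here $p_k\le2.5$, so (14) gives $\nu\ge450-100\lambda-\delta>101$. Thus $P+H=1$. Equality in (13) is impossible, so $P=0$ and $H=1$. Hence $\psi[r]\ge a/2$. ∎

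**Proof of Lemma 4.** By Lemma 2(b), $P=0$. If $H=0$, then all levels are idle and Lemma 2(c) applies.

Let $H>0$. Then $q>0.19$, and (14) gives $\lambda\le5.01$. By (17) and (18), $z_i=0$ and hence $\psi[\chi_i]<0$ for $i>k$. Some $z_i$ is positive, so (17) gives $\pi\le5.01R^m<Mq$. Thus $\sigma=0$.

Now (5) gives $100H\theta_k\le\xi\le r_{j-1}+2\varepsilon$, and so $100H\le X+2/S$. If $X\le1/20$, then $H\le0.0006$. Both signals are then negative by (7) and Lemma 2(a). ∎

### A.4 Proof of Theorem 2

We use the following *continuation argument* repeatedly. Suppose that some non-strict inequalities on $s$ hold at the start of an interval. Suppose also that, whenever they hold, the signals of the coordinates involved have strict signs that preserve them. Then they hold throughout the interval. Indeed, they hold on a maximal closed initial segment, and the strict signs would persist beyond its end by continuity.

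We use downward induction on $j$. For $j=D+1$, all levels are idle, so all $\chi_i$ decay.

Let $j\le D$ and drop the subscript $j$. By (i) and Lemma 2(c), $q_{j-1}$ and $r_{j-1}$ decay on $I$. For $j=1$ this holds by definition. At the end of $I$ we have $r_{j-1}\le1/S_{j-1}=M^{-2}$. Each of the times $t_1,\dots,t_4$ below has $r_{j-1}\ge\theta_m/S^2>M^{-2}$, so it lies in $I$.

Since $X$ decays on $I$, the ratios $q/X$ and $r/X$ are nondecreasing there.

We say that *round $k$ starts* at time $t_1$ if, at that time, with $X=r_{j-1}/\theta_k$:

- all levels $>j$ are at rest and all $\chi_i\le1/(20m)$;
- $B=100$, $q\le0.01$ and $X\ge30000$;
- if $k\ge2$, then $X\le R/4$ and $q\ge X/(250R)$.

**Step 0: round 1 starts.** At $t_0$ we have $100\le B\le101$. While $B\ge100$, Lemma 2 and continuation show that all levels are idle and all coordinates decay. So $B=100$ at some $t_1\le t_0+\ln1.01$. At that time $X\ge R/(51W)\ge30000$.

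Now suppose that round $k$ starts at $t_1$.

**Step 1: selection.** Let $t_2$ be the time at which $X=200$. Then $t_2\ge t_1+\ln150>t_1+5$. On $[t_1,t_2]$, the conditions on $X$ and $q$ in Lemma 3 hold, because for $k\ge2$ we have $q\ge X/(250R)\ge0.8/R$.

Let $t'$ be the first time in $[t_1,t_2]$ with $\psi[r]\ge0$, or $t'=t_2$ if there is none. On $[t_1,t']$, the coordinate $r$ decays from a value at most $100/S^2\le1/S$. So level $j$ shields and $B=100e^{-(t-t_1)}$. By Lemmas 2(c), 2(d) and 3 and continuation, the state stays $(j,k)$-clean on $[t_1,t']$.

On $[t_1,t_1+0.1]$ we have $q\le0.11$, so $H=0$ and $\psi[r]<0$. Hence $t'>t_1+0.1$. On $[t_1+0.1,t']$ we have $B\le91$, so $q$ and $\chi_k$ rise by Lemma 3(a). A coordinate that rises for time $2.4$ exceeds $0.9$. By Lemma 3(c), $t'\le t_1+2.5$.

In particular $\psi[r]\ge0$ at $t'$, which forces $H>0$. By Lemma 3(b), at time $t'$,

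$$500q-100p_k\ge\tfrac12.\tag{19}$$

Inequality (19) implies $q>0.2$, so level $j$ shields. In a clean state, (19) also makes $q$ and $\chi_k$ rise, which increases its left side. By continuation, (19) and cleanness persist until $t_2$.

So $q$ and $\chi_k$ rise throughout $[t_1+0.1,t_2]$. By Lemma 3(c), $r$ rises throughout $[t_1+2.5,t_2]$. At $t_2$ we therefore have $q,r\ge0.9$ and $\psi[q]>0$. Hence

$$q,r\ge X/250\quad\text{from } t_2 \text{ to the end of } I.\tag{20}$$

In particular,

$$B\ge100\quad\text{after } t_2,\ \text{ as long as } X\ge25000/S^2.\tag{21}$$

**Step 2: squeezing.** Let $t_3$ be the first time after $t_2$ at which $Wq=100$ or $X=25000/S^2$. By (20), $X(t_3)\le25000/W<1/200$.

On $[t_2,t_3]$, level $j$ shields and $B\ge100$. By Lemmas 2 and 4 and continuation, the state stays clean. Once $X\le1/20$, both $q$ and $r$ decay, so

$$q,r\le20X.\tag{22}$$

Once $X\le1/200$, we have $q\le0.1$. Then all levels are idle and all $\chi_i$ decay, so $\chi_i\le200X$.

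At $t_3$ we have $Wq\ge100$, so (22) gives $X\ge5/W>25000/S^2$. Thus at $t_3$,

$$Wq=100,\qquad r\ge\frac1{50W},\qquad\text{all }\chi_i\le\frac{5\cdot10^6}{W}=\frac1{20m},\qquad\psi[q]<0.$$

**Step 3: the next level runs.** By Lemma 2(b), 2(c) and continuation, level $j$ stays idle after $t_3$ as long as $B\ge100$ or $r_{j-1}\le\varepsilon/2$. This holds whatever the deeper levels do. During that period $q$ and $r$ decay, so (22) persists.

Put $t_4=t_3+\ln S$. Then $X(t_4)\ge5/(WS)>25000/S^2$. By (21), level $j$ is idle on $[t_3,t_4]$. So the induction hypothesis for $j+1$ applies to this interval.

At $t_4$, all levels $>j$ are again at rest, all $\chi_i\le1/(20m)$, and $r\le1/S$. From then on, as long as level $j$ is idle, all levels are idle and all coordinates decay.

**Step 4: the next round, for $k<m$.** After $t_4$ we have $Wq_{j-1}\le100e^{-5}<1$. So while $B\ge100$, we have $r\ge99/S^2$, and (22) gives $X\ge4/S^2$. The decaying quantity $B$ therefore reaches $100$ inside $I$.

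At that time $q\le100/W\le0.01$. The new ratio $X'=r_{j-1}/\theta_{k+1}=RX$ satisfies

$$30000\le4S\le X'\le25000R/W\le R/4,$$

and (20) gives $q\ge X'/(250R)$. So round $k+1$ starts.

**Step 5: the end, for $k=m$.** Here $r_{j-1}\le\varepsilon/2$ is equivalent to $X\le1/(2S)$. Since $1/(2S)>25000/S^2$, this begins to hold while (21) is still in force. Level $j$ thus stays idle until the end of $I$. There $X\le R^m/M^2=1/(RM)$, so (22) gives $q,r\le1/M$. By Step 3, the deeper levels are at rest and all $\chi_i\le1/(20m)$.

**Counting.** If $j=D$, each of the $m$ rounds has $\psi[q_D]>0$ at $t_2$ and $\psi[q_D]<0$ at $t_3$. If $j<D$, each round contributes $2m^{D-j}$ alternating times in $[t_3,t_4]$. ∎

### A.5 Proof of Theorem 3

The sample counts follow from Section 3.3.

(1) Take $s_0=1$ for the old set and $s_0=0$ for the enlarged set. Up to a constant, the supervised SVM objective is at least $F_{(s_0;1/2,\dots,1/2)}$, with equality where $f(x_c)\le1$. By Lemma 1, the two functions have the same minimizer.

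At this state $B_j\ge100$, so all $P_j=0$. If some $H_j>0$, then (11) gives $\lambda>3.5$, while (14) gives $100\lambda\le250.5$. This is impossible. So all levels are idle and all initial pseudo-labels are negative.

For these pseudo-labels, CCCP assigns each unlabeled sample the convex loss $h_1(f)+h_1(-f)+f$. This is at least $2+f$, with equality when $|f|\le1$. By Lemma 1, the first outer loop returns the minimizer of $F_{(s_0;0,\dots,0)}$.

At this state all levels are idle by Lemma 2(b). So the pseudo-labels stay negative and CCCP stops. Near the returned point, $-1<f(\hat x_i)<0$ and $f(x_c)<1$. There the objective in Eq. (1) equals $F_{(s_0;0,\dots,0)}$ up to a constant, so the point is a local minimum.

(2) By Eq. (3), all copies start at their targets. By Theorem 1, the run is a trajectory. Until $t_0=\ln(W/100)$ we have $B_1\ge100$, so all levels are idle and $s_1,\dots,s_u$ stay zero. Theorem 2 then applies with $j=1$. Since $\psi[q_D]<0$ at time $0$, the corresponding pseudo-label changes at least $2m^D$ times.

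(3) At time $t_0+\ln S_0$, all levels are at rest and $r_0\le\varepsilon_1/2$. From then on all levels are idle and all coordinates decay. The run ends at $s=0$, whose minimizer is the second solution in (1). ∎

### A.6 Proof of Proposition 1

Let $\Phi(s)=\max_{v\in\mathcal P}G(v,s)$ for $s\in\mathbb R^{u+1}$. This function is convex, continuously differentiable and piecewise quadratic, and $\partial_i\Phi=\psi_i$. Near any state $s^*$,

$$\Phi(s^*+y)=\Phi(s^*)+\langle\nabla\Phi(s^*),y\rangle+\Psi(y),$$

where $\Psi$ is convex, continuously differentiable and positively homogeneous of degree 2. The vectors admissible at $s^*$ form a face $\mathcal T$ of the cube. Its free coordinates are those in $Z=\{i\ge1:\psi_i=0\text{ at }s^*\}$.

*A step of positive length exists.* Choose a vertex $T$ of $\mathcal T$ that maximizes the convex function $\Psi(T-s^*)$ over $\mathcal T$. For $i\in Z$, the derivative $\partial_i\Psi(T-s^*)$ is nonnegative if $T_i=1$ and nonpositive if $T_i=0$. For small $\eta>0$, the signal $\psi_i$ at $s^*+\eta(T-s^*)$ is $\eta$ times this derivative. So $T$ stays admissible for a positive time. Keep $T$ for as long as it is admissible, then choose again in the same way.

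*The choices do not accumulate.* Suppose they accumulate at a finite time $t^*$, with limit state $s^*$. For $t<t^*$ close to $t^*$, put

$$\Delta=e^{t^*}-e^t,\qquad\overline T=\frac1\Delta\int_t^{t^*}e^{t'}T(t')\,dt'\in\mathcal T,\qquad E(T)=\Psi(s^*-T).$$

Integrating $\dot s=T-s$ gives $s(t)-s^*=e^{-t}\Delta\,(s^*-\overline T)$. So for $i\in Z$, the signal $\psi_i$ is a positive multiple of $-\partial_iE(\overline T)$. Hence $T(t)$ minimizes $\langle\nabla E(\overline T),\cdot\rangle$ over $\mathcal T$. Convexity now gives the usual Frank–Wolfe gap inequality:

$$\frac{d}{d\Delta}\Big[\Delta\big(E(\overline T)-\min_{\mathcal T}E\big)\Big]=E(\overline T)-\min_{\mathcal T}E+\langle\nabla E(\overline T),T-\overline T\rangle\le0.$$

The bracket is nonnegative and tends to $0$ as $\Delta\to0$. It therefore vanishes, and $\overline T$ minimizes $E$ over $\mathcal T$.

A differentiable convex function has the same gradient at all of its minimizers over a convex set [11]. So $\psi_1,\dots,\psi_u$ have constant signs just before $t^*$. The current $T$ then stays admissible up to $t^*$, a contradiction.

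We obtain a trajectory with finitely many segments on every bounded interval. The argument of A.5 applies to any trajectory, so eventually $T=0$. There are thus finitely many segments in all, and the last ends at $s=0$.

Give the copies of $\hat x_i$ the weights $C^*s_i$ and $C^*(s_i-1)$, and put $\alpha_c=C(1-s_0)$. Choose $\mu$ according to $T$, and let $\mathcal A$ consist of those among these samples that are not at their targets. On each segment, the pairs $(\eta,\alpha)$ satisfying (R1) form a finite union of polytopes, whose projections cover the segment by Lemma 1. So the weights of the old labeled samples can be chosen affine on finitely many pieces. These pieces form a terminating run. ∎

### A.7 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** The problem and its runs depend on the data only through the Gram matrix. We may therefore take the rows of its positive semidefinite square root as feature vectors. These depend continuously on the matrix.

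If finite convex functions converge locally uniformly to a function with a unique minimizer, then their sets of minimizers are eventually nonempty and converge to it. Apply this with Lemma 1 and the compactness of the cube. For Gram matrices close to the original one, the decision values at every minimizer of the perturbed $F_s$ are close to the original values, uniformly in $s$.

The strict inequalities in Lemma 1 and in A.5(1) therefore persist. This proves statement (1). It also shows that the argument of A.2 applies, with the perturbed $f(\hat x_i)$ in place of $\psi_i$.

Suppose statement (2) fails along a sequence of Gram matrices converging to the original one. Choose a violating run for each. The coordinates of their state curves are 1-Lipschitz, so a subsequence converges locally uniformly to a curve $s(t)$. The inequalities $-s_i\le\dot s_i\le1-s_i$ pass to the limit.

If $\psi_i\neq0$ at $s(t)$, then on a fixed neighborhood of $t$ the perturbed decision values eventually have the same sign. So $s_i$ rises or decays there as Definition 2 requires. The limit is thus a trajectory.

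By the argument of A.5(2), there are $2m^D+1$ times at which $\psi[q_D]$ is nonzero with alternating signs. All sufficiently late runs in the subsequence have the same signs at these times. This is a contradiction. ∎

**Proof of Corollary 1.** Let $\phi$ be the feature map of the kernel. Put $c_0=2\gamma$ for the Gaussian kernel and $c_0=d$ for the polynomial kernel. Taylor expansion gives

$$\langle\phi(\epsilon x)-\phi(0),\ \phi(\epsilon x')-\phi(0)\rangle=c_0\epsilon^2\,x\cdot x'+O(\epsilon^4).$$

Choose $\epsilon=(c_0K)^{-1/2}$. As $K\to\infty$, the Gram matrix of the features $\sqrt K\,(\phi(\epsilon x)-\phi(0))$ converges to the linear one. So Theorem 4 applies to these features with parameters $(C,C^*)$.

A common translation of the features is absorbed by $b$. Dividing the features by $\sqrt K$ while multiplying $C$, $C^*$ and $\alpha$ by $K$ leaves all decision values, and hence all runs, unchanged. The claim follows for the inputs $\epsilon x$ with parameters $(KC,KC^*)$. ∎
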